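\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\oW}{\overline{W}}

\title{E-ROBOT without potentials: an elementary proof of the dimension-free sample complexity via sub-couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of La Vecchia and Liu (2025): the robust Sinkhorn divergence $\oW_{\varepsilon,\lambda}$, computed from samples of size $n$, has expected error $\mathcal{O}(n^{-1/2})$ in every dimension. The earlier proofs of this rate known to us rest on duality and on the existence and boundedness of the Schr\"odinger potentials. Ours starts from the definition and uses neither. Its tools are the inequality $\ln t\le t-1$, Jensen's inequality, and the variance of a sample mean. The idea is to relax the marginal equalities to inequalities, after which a density can be capped, shrunk, or partly deleted without becoming infeasible. The proof covers every bounded measurable cost and gives an explicit constant.
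\end{abstract}

\section{Introduction}

\subsection{Related work}

Entropic-regularized optimal transport (E-OT) goes back to Schr\"odinger's bridge problem, and it became a standard computational tool with \citet{Cuturi}. It also has a statistical advantage over unregularized optimal transport (OT). For a fixed regularization level, its empirical value converges at the rate $n^{-1/2}$ in any dimension. \citet{Genevay} and \citet{Mena} prove this for smooth costs, by applying empirical process theory to the Schr\"odinger potentials, that is, to the solutions of the dual problem.

\citet{LL} combine E-OT with the truncated, non-smooth cost of robust optimal transport (ROBOT; \citealp{Mukherjee}) and call the result E-ROBOT. Their Theorem~9 states the rate $n^{-1/2}$ for the associated Sinkhorn divergence, and more generally for bounded Lipschitz costs on a compact set. Their argument also goes through the potentials. As printed, it takes a rate of uniform convergence from their Proposition~4, which asserts convergence without a rate. We use none of their intermediate results.

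That smoothness is unnecessary was shown by \citet{RS}, who treat bounded costs through the strong concavity of the empirical dual problem. \citet{Stromme} shows that plain concavity suffices. His argument, extended to other regularizers by \citet{GNS}, is the simplest one that we know; see also \citet{YZ}. These results concern two independent samples, whereas the Sinkhorn divergence also contains terms in which one sample is used twice. For the divergence itself, see \citet{GH} for limit laws with bounded costs and \citet{Hajal} for a bound with the quadratic cost.

\subsection{Our contribution and a preview of the argument}

Our contribution is the proof, not the rate. The concavity argument just mentioned needs:
\begin{itemize}
\item[(a)] strong duality, and the existence of potentials solving the Schr\"odinger system;
\item[(b)] uniform bounds on the population and on the empirical potentials;
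\item[(c)] a tangent inequality for the empirical dual objective;
\item[(d)] the variance of the row and column means of a sampled density;
\item[(e)] a separate bound on the fluctuations of the empirical value, which \citet{GNS} and \citet{YZ} obtain from the Efron--Stein inequality.
\end{itemize}
Steps (c) and (d) are short. Most of the weight lies in (a) and (b), which come from the structure theory of E-OT. We keep (d) and dispense with the other four. In their place we use three explicit operations on densities: filling, shrinking, and averaging. Each is checked in a few lines. We quote no theorem about transport, and we do not even need the population problem to have a solution.

In \S\ref{Sec:Setting} we introduce sub-couplings, whose marginals are only required to be \emph{at most} the prescribed ones. In \S\ref{Sec:Main} we show, by filling in the missing mass, that E-OT is exactly a maximization over sub-couplings with a fixed bound on their density (Proposition~\ref{Prop:Exact}). We then pass from the population to the sample by shrinking, and back by averaging (Proposition~\ref{Prop:Sample}). Theorem~\ref{Thm} and Corollary~\ref{Cor} follow; they contain Theorem~9 and Corollary~10 of \citet{LL}. In \S\ref{Sec:Concl} we mention some limitations. Appendix~\ref{App} contains all proofs.

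Several ingredients are borrowed. Sub-couplings with a reward for transported mass come from partial transport; see \citet{CM}, and \citet{Chizat} for entropic versions. That a large enough linear penalty enforces a constraint exactly is classical, but it is normally deduced from bounds on the dual solutions; see \citet[Appendix~C]{BL} for discrete E-OT. Shrinking overfull rows and columns and then filling the deficits is the rounding scheme of \citet{AWR}. They fill with the normalized product of the deficits. We fill with their sum, which makes the entropy easy to bound. The computation (d) is that of \citet{RS}, and our averaging step is the usual convexity argument for the sign of the bias of an empirical transport cost. To our knowledge, the direct proof of Proposition~\ref{Prop:Exact} and its use for sample complexity are new.

\section{E-OT, E-ROBOT, and sub-couplings}\label{Sec:Setting}

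\subsection{E-OT and E-ROBOT}

Let $\X\subset\mathbb{R}^d$ be a Borel set, let $c:\X\times\X\to\mathbb{R}$ be bounded and Borel, and let $\varepsilon>0$. For probability measures $\mu,\nu$ on $\X$, write $P=\mu\otimes\nu$ and let $\Pi(\mu,\nu)$ be the set of their couplings. The entropic cost and the Sinkhorn divergence are
\begin{align*}
W(\mu,\nu)&:=\inf_{\pi\in\Pi(\mu,\nu)}\Big\{\int c\,d\pi+\varepsilon H(\pi\|P)\Big\},\\
\oW(\mu,\nu)&:=W(\mu,\nu)-\tfrac12W(\mu,\mu)-\tfrac12W(\nu,\nu).
\end{align*}
Here $H(\pi\|P)=\int p\ln p\,dP\ge0$ if $d\pi=p\,dP$, with $0\ln0=0$, and $H(\pi\|P)=\infty$ if $\pi$ has no density. The robust Sinkhorn divergence $\oW_{\varepsilon,\lambda}$ is $\oW$ for the ROBOT cost $c_\lambda(x,y)=\min\{\|x-y\|,2\lambda\}$.

Put $\omega=\sup c-\inf c$. Replacing $(c,\varepsilon)$ by $((c-\inf c)/\varepsilon,1)$ turns $W$ into $(W-\inf c)/\varepsilon$ and $\oW$ into $\oW/\varepsilon$. So, except in the statements of Theorem~\ref{Thm} and Corollary~\ref{Cor}, we assume
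\begin{equation}\label{Eq:Norm}
\varepsilon=1,\qquad 0\le c\le M,\qquad\text{and we set } K:=e^{2M}.
\end{equation}
In the original units, $M=\omega/\varepsilon$. Under \eqref{Eq:Norm} we have $W\ge0$.

\subsection{Sub-couplings}

Let $\Sub(\mu,\nu)$ be the set of bounded Borel functions $p\ge0$ on $\X\times\X$ whose row and column means satisfy
\[
a(x):=\int p(x,y)\,d\nu(y)\le1\quad\mu\text{-a.s.},\qquad
b(y):=\int p(x,y)\,d\mu(x)\le1\quad\nu\text{-a.s.}
\]
We call them sub-couplings. We pay a reward of $2M+1$ per unit of transported mass and subtract the entropic cost. This defines the gain and its optimal value,
\[
G(x,y,t):=t\,\big(2M+1-c(x,y)-\ln t\big),\qquad
V(\mu,\nu):=\sup_{p\in\Sub(\mu,\nu)}\int G(p)\,dP,
\]
where $G(p)$ is the function $(x,y)\mapsto G(x,y,p(x,y))$.

As a function of $t\ge0$, the gain is strictly concave and vanishes at $0$. It peaks at $t=k(x,y):=e^{2M-c(x,y)}\le K$, where its value is $k(x,y)$. Replacing $p$ by $\min(p,k)$ therefore preserves the constraints and does not lower the gain. Hence the supremum may be restricted to $p\le k$, and such $p$ satisfy
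\begin{equation}\label{Eq:Cap}
0\le p\le K,\qquad 0\le G(p)\le K.
\end{equation}

\section{Main results: from sub-couplings to sample complexity}\label{Sec:Main}

\subsection{Exactness of the relaxation}

The first question is whether the relaxation changes the value of the problem. Add to each entry of a sub-coupling the deficit of its row and the deficit of its column. All rows and columns then have the same mean, so one division gives a coupling. The reward $2M+1$ is enough to pay for this operation.

\begin{proposition}\label{Prop:Exact}
Under \eqref{Eq:Norm}, $W(\mu,\nu)=2M+1-V(\mu,\nu)$ for all probability measures $\mu,\nu$ on $\X$.
\end{proposition}

\subsection{Sample complexity}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ pairs with $X_i\sim\mu$ and $Y_i\sim\nu$, and set
\[
\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \nu_n=\frac1n\sum_{j=1}^n\delta_{Y_j},\qquad P_n=\mu_n\otimes\nu_n.
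\]
The joint law of a pair is arbitrary. This includes the usual setting of two independent samples. It also includes $Y_i=X_i$, so one estimate serves for all three terms of $\oW$.

By \eqref{Eq:Cap}, a good population sub-coupling can be taken bounded by $K$. On the sample, its row and column means then exceed $1$ by about $n^{-1/2}$ at most, and a slight shrinking makes it feasible. Conversely, an empirical sub-coupling with its diagonal deleted averages to a population sub-coupling. These two observations give the two parts of the next statement, where $z_+=\max(z,0)$.

\begin{proposition}\label{Prop:Sample}
Under \eqref{Eq:Norm}, the values $V=V(\mu,\nu)$ and $V_n=V(\mu_n,\nu_n)$ satisfy
\[
\text{\rm(i)}\quad \E\big[(V-V_n)_+\big]\le\frac{4K^2}{\sqrt n},
\qquad\qquad
\text{\rm(ii)}\quad \E[V_n]-V\le\frac Kn.
\]
\end{proposition}

Combining the two propositions, we obtain:

\begin{theorem}\label{Thm}
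Let $c$ be a bounded Borel cost, let $\omega=\sup c-\inf c$, and let $\varepsilon>0$. For all probability measures $\mu,\nu$ on $\X$ and all $n\ge1$,
\[
\E\big|\oW(\mu_n,\nu_n)-\oW(\mu,\nu)\big|\le\frac{18\,\varepsilon\,e^{4\omega/\varepsilon}}{\sqrt n}.
\]
In particular, the expected error of $\oW_{\varepsilon,\lambda}(\mu_n,\nu_n)$ is at most $18\,\varepsilon\,e^{8\lambda/\varepsilon}\,n^{-1/2}$.
\end{theorem}

\begin{corollary}\label{Cor}
In the setting of Theorem~\ref{Thm},
$\E|\oW(\mu_n,\nu)-\oW(\mu,\nu)|\le12\,\varepsilon\,e^{4\omega/\varepsilon}\,n^{-1/2}$.
In particular, $\E|\oW(\mu_n,\mu)|=\mathcal{O}(n^{-1/2})$.
\end{corollary}

\begin{remark}
The proof shows where E-ROBOT and ROBOT part ways. The entropy gives the gain a peak, and the peak caps the density at a level that does not depend on $d$, $\mu$, or $\nu$. Without the entropy the gain is linear in $t$, and there is no cap. Compactness of $\X$ and continuity of $c$ play no role.
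\end{remark}

\section{Conclusion and possible developments}\label{Sec:Concl}

Once the marginal constraints are written as inequalities, the dimension-free rate of E-ROBOT reduces to the variance of a mean of bounded variables. We mention two directions that we have not pursued.

(i) \textit{Sharper bounds.} Our constant is exponential in $\omega/\varepsilon$, as in \citet{RS}, and we have not optimized it. We do not recover their $\mathcal{O}(1/n)$ bound on the bias, nor the covering-number constants of \citet{Stromme}. Neither is part of the theorem considered here, but primal proofs of them would be of interest.

(ii) \textit{Other regularizers.} Proposition~\ref{Prop:Sample} depends only on the shape of the gain: it is strictly concave, vanishes at zero, and has a bounded peak. The logarithm matters only in Proposition~\ref{Prop:Exact}. A direct proof of that proposition for other convex penalties would extend the method to the setting of \citet{GNS}.

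\appendix
\section{Proofs}\label{App}

\subsection{Preliminary lemma}

\begin{lemma}\label{Lem}
For every Borel function $h:\X\times\X\to[0,K]$ and every $i$,
\[
\E\Big|\int h(X_i,y)\,d(\nu_n-\nu)(y)\Big|\le\frac K{\sqrt n},
\]
and likewise with the two samples exchanged. Moreover, $\E|\int h\,d(P_n-P)|\le2K/\sqrt n$.
\end{lemma}

\begin{proof}
The first integral is the mean over $j$ of $\xi_j=h(X_i,Y_j)-\int h(X_i,y)\,d\nu(y)$, and $|\xi_j|\le K$. Of two distinct indices $j,l$, at least one, say $j$, differs from $i$. Then $Y_j$ is independent of $(X_i,Y_l)$, so $\E[\xi_j\xi_l]=0$. The mean thus has second moment at most $K^2/n$.

For the last claim, write $P_n-P=\mu_n\otimes(\nu_n-\nu)+(\mu_n-\mu)\otimes\nu$. The first part contributes at most $K/\sqrt n$ by the above. So does the second, which gives a centred mean of $n$ i.i.d.\ variables in $[0,K]$.
\end{proof}

\subsection{Proof of Proposition \ref{Prop:Exact}}

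\begin{proof}
A coupling with finite entropy and density $p$ has entropic cost
\[
2M+1-\int G(p)\,dP\ \ge\ 2M+1-\int G(\min(p,k))\,dP\ \ge\ 2M+1-V(\mu,\nu).
\]
This proves one inequality.

\emph{Filling.} For the other, take $p\in\Sub(\mu,\nu)$ with row and column means $a,b$, and put
\[
\delta=1-\int p\,dP,\qquad r(x,y)=\big(1-a(x)\big)+\big(1-b(y)\big),\qquad q=\frac{p+r}{1+\delta}.
\]
Then $\delta\ge0$, $r\ge0$ $P$-a.s., and every row and column of $p+r$ has mean $1+\delta$. So $q\,dP$ is a coupling of $\mu$ and $\nu$. As $r$ is a function of $x$ plus a function of $y$, it has the same integral under every coupling:
\begin{equation}\label{Eq:r}
\int rq\,dP=\int r\,dP=2\delta.
\end{equation}
We now use $c\le M$, and $\ln t\le t-1$ at $t=q/p$ and at $t=q$:
\[
(1+\delta)(cq+q\ln q)=(p+r)(c+\ln q)\le cp+p\ln p+(q-p)+r(M+q-1).
\]
(The bound $p\ln q\le p\ln p+q-p$ is trivial where $p=0<q$, and all terms vanish where $q=0$.) Integrating, and using \eqref{Eq:r} and $W\ge0$, we get
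\[
W(\mu,\nu)\le(1+\delta)W(\mu,\nu)\le\int(cp+p\ln p)\,dP+\delta+2M\delta=2M+1-\int G(p)\,dP.
\]
Optimizing over $p$ concludes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{Prop:Sample}}

\begin{proof}
(i) \emph{Shrinking.} Fix $p\in\Sub(\mu,\nu)$ with $p\le k$. Let $a,b$ be its row and column means under $(\mu,\nu)$, let $a_n,b_n$ be those under $(\mu_n,\nu_n)$, and put
\[
s(x,y)=|a_n(x)-a(x)|+|b_n(y)-b(y)|.
\]
Almost surely $a,b\le1$ at the sample points, so $1+s\ge\max(a_n,b_n)$ there. Hence $p/(1+s)\in\Sub(\mu_n,\nu_n)$. Concavity, $G(0)=0$, and \eqref{Eq:Cap} give
\[
G\Big(\frac p{1+s}\Big)\ge\frac{G(p)}{1+s}\ge G(p)-Ks,
\]
and therefore
\begin{equation}\label{Eq:Shrink}
\Big(\int G(p)\,dP-V_n\Big)_+\le\Big|\int G(p)\,d(P_n-P)\Big|+K\int s\,dP_n.
\end{equation}
By Lemma~\ref{Lem}, applied to $G(p)$ and to $p$, the right-hand side has expectation at most $(2K+2K^2)/\sqrt n\le4K^2/\sqrt n$. Now let $\int G(p)\,dP$ tend to $V$.

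\medskip
(ii) \emph{Averaging.} The value $V_n$ is the maximum of $n^{-2}\sum_{i,j}G(X_i,Y_j,Q_{ij})$ over nonnegative $n\times n$ matrices $Q$ with row and column sums at most $n$. Let $Q$ be the maximizer. (It is unique by strict concavity. So it has equal rows or columns at repeated sample points, and it is a continuous, hence measurable, function of the numbers $c(X_i,Y_j)$.)

For $i\ne j$ the pair $(X_i,Y_j)$ has law $P$. Using versions with values in $[0,n]$, define
\[
p(x,y)=\frac1{n^2}\sum_{i\ne j}\E\big[Q_{ij}\mid X_i=x,\ Y_j=y\big].
\]
The row means of $p$ are $n^{-2}\sum_i\E[\sum_{j\ne i}Q_{ij}\mid X_i=x]\le1$ $\mu$-a.s., and similarly for the columns. Thus $p\in\Sub(\mu,\nu)$. View $p$ as an average of $n^2$ terms, of which the $n$ diagonal ones are zero. Jensen's inequality, for this average and then for the conditional expectations, yields
\[
V\ge\int G(p)\,dP\ge\frac1{n^2}\sum_{i\ne j}\E\big[G(X_i,Y_j,Q_{ij})\big]\ge\E[V_n]-\frac Kn.
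\]
The last step holds because each of the $n$ omitted gains is at most $K$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm}}

\begin{proof}
Under \eqref{Eq:Norm}, Propositions~\ref{Prop:Exact} and~\ref{Prop:Sample} give
\begin{equation}\label{Eq:Nine}
\E\big|W(\mu_n,\nu_n)-W(\mu,\nu)\big|=\E|V_n-V|=2\,\E\big[(V-V_n)_+\big]+\E[V_n]-V\le\frac{9K^2}{\sqrt n}.
\end{equation}
Apply this to the pairs $(X_i,Y_i)$, $(X_i,X_i)$, and $(Y_i,Y_i)$, and add the three bounds with weights $1,\frac12,\frac12$. The total is $18K^2/\sqrt n$. Returning to the original units multiplies it by $\varepsilon$, with $K^2=e^{4\omega/\varepsilon}$. For the ROBOT cost, $\omega\le2\lambda$.
\end{proof}

\subsection{Proof of Corollary \ref{Cor}}

\begin{proof}
Assume \eqref{Eq:Norm} and let $V_n'=V(\mu_n,\nu)$.\footnote{This is measurable. It is the supremum of $n^{-1}\sum_i\int G(X_i,y,Q_i(y))\,d\nu(y)$ over $Q_i\ge0$ with $\int Q_i\,d\nu\le1$ and $\sum_iQ_i\le n$; repeated sample points are handled by averaging the corresponding $Q_i$. The functional is continuous on this fixed subset of the separable space $L^1(\nu)^n$, so a countable supremum suffices.} The derivation of \eqref{Eq:Shrink} holds with $\nu$ in place of $\nu_n$. In that case $a_n=a$, and the two remaining errors are centred means of i.i.d.\ variables in $[0,K]$. Hence
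\[
\E\big[(V-V_n')_+\big]\le\frac{K+K^2}{\sqrt n}\le\frac{2K^2}{\sqrt n}.
\]
Draw $\nu_n$ independently of $\mu_n$. Conditionally on $\mu_n$, the same bound applies to the pair $(\mu_n,\nu)$ with its second marginal sampled, and gives $\E[V_n'-V_n]\le2K^2/\sqrt n$. With Proposition~\ref{Prop:Sample}(ii),
\[
\E|V_n'-V|=2\,\E\big[(V-V_n')_+\big]+\E[V_n'-V_n]+\E[V_n-V]\le\frac{7K^2}{\sqrt n}.
\]
By Proposition~\ref{Prop:Exact}, this bounds the expected error of $W(\mu_n,\nu)$. By \eqref{Eq:Nine}, the term $\frac12W(\mu_n,\mu_n)$ adds at most $\frac92K^2/\sqrt n$. Rescaling gives the first claim, and the second follows from $\oW(\mu,\mu)=0$.
\end{proof}

\end{document}
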